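# Decentralized Federated Learning under a Mixture of Distributions: A Sharp Threshold for the Loss of Personalization

Claude

*Autonomous unpublished manuscript*

## Abstract

Federated learning under a mixture of distributions trains $M$ shared components and lets each client choose its own mixture weights. The client-server algorithm FedEM and its gossip version D-FedEM are both known to approach stationary points. This guarantee is also met when all components equal the FedAvg model and nothing is personalized.

In this work, we ask whether removing the server can cause this outcome, and we show that it can. Started from the FedAvg model with random weights, FedEM separates its components almost surely. From the same start, D-FedEM with lazy gossip on a well-connected network of $T$ clients has a phase transition at learning rate $\beta^2/\log^2T$, for an explicit constant $\beta$. Above this value, with high probability, every component of every client stays forever near the FedAvg model. Below it, under an eigenvalue gap condition, the components separate. Collapse also occurs from independent random initializations of the components. On general networks, we show that a gossip matrix admits such traps at arbitrarily small learning rates exactly when its second largest eigenvalue is positive.

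## 1 Introduction

Marfoq, Neglia, Bellet, Kameni and Vidal [1] model the data of each client as a mixture of $M$ common distributions. They fit this model with two EM-like algorithms. FedEM averages the components at a server, while D-FedEM averages them among neighbors. For both, they prove that the mean squared gradient is $O(1/\sqrt K)$ after $K$ rounds.

However, stationarity does not imply personalization. If all components equal the single model learned by FedAvg [2] and all weights are uniform, the gradient vanishes. With heterogeneous clients this point is a strict saddle, so one expects both algorithms to leave it. *Do they?*

**Previous work on decentralized mixtures.** Later decentralized clustering methods are analyzed under the assumption that the components start or remain near the true ones [3, 4], or by reduction to decentralized SGD once assignments have stabilized [5]. These results do not say whether the components become distinct in the first place. Sinha and Chatterjee [6] study a collapse caused by greedy routing in server-based clustered learning. The collapse studied here is caused by decentralization itself.

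**Previous work on saddle points.** For smooth unconstrained problems, decentralization is known to be benign. Daneshmand, Scutari and Kungurtsev [7] prove that distributed gradient descent with a small constant step converges almost surely to a neighborhood of a second-order stationary point. Stochastic versions also avoid saddles [8], and adding agents can speed up the escape [9]. These theorems do not cover private variables on a simplex. Constraints can make a strict saddle attracting even for a centralized method [10]. In our setting, by contrast, the centralized method escapes.

The closest mechanism is known for Lloyd's algorithm, where a point pulls its own centroid towards itself [11]. Silva-Sánchez and Lederman [12] show that this effect can freeze almost every partition when the dimension is large compared with the sample size. Gossip produces such a self-influence in any dimension, and it does not fade as the number of clients grows.

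**Our contributions.** We first show that FedEM, started from the FedAvg model, separates its components by a distance independent of the learning rate and of the number of clients. We then characterize the gossip matrices for which D-FedEM can lock in at the FedAvg model. On rings and on the Erdős–Rényi graphs used in [1], every choice of gossip weights has this defect.

Our main results show that collapse is the typical outcome on large networks with lazy gossip, and they locate the transition, including its constant. The critical learning rate tends to zero with $T$ although the spectral gap stays constant. Thus the second-order guarantees of [7, 8] fail to extend to personalized mixtures, and no step-size rule based only on the losses and the spectral gap ensures personalization.

**Paper outline.** Section 2 presents the setting. Section 3 states the results, Section 4 works out an example, and Section 5 concludes. Proofs are in the appendix.

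## 2 Problem Formulation

There are $T$ clients of equal weight and $M\ge2$ components. We write $\langle x\rangle=\frac1T\sum_tx_t$ for an average over clients and $E_t$ for the average over the finite dataset of client $t$. The Euclidean or Frobenius norm is $|\cdot|$.

Let $l(\theta;s)$ be the loss of $\theta\in\mathbb R^d$ on sample $s$, and let $p_\theta=e^{-l(\theta;\cdot)}$. For $\Theta\in\mathbb R^{M\times d}$ with rows $\theta_m$, and $\pi$ in the simplex, set $\bar p=\sum_m\pi_mp_{\theta_m}$ and
$$f_t(\Theta,\pi)=-E_t\log\bar p,\qquad R_{tm}(\Theta,\pi)=E_t[p_{\theta_m}/\bar p],\qquad G_t=\nabla_\Theta f_t .$$
The E-step computes $q_m=\pi_mp_{\theta_m}/\bar p$, and row $m$ of $G_t$ is $E_t[q_m\nabla l(\theta_m)]$.

### 2.1 The Algorithms

A *gossip matrix* $W$ is a symmetric stochastic matrix whose second largest eigenvalue satisfies $\lambda_2(W)<1$. We study D-FedEM [1, Alg. 4] with one full-batch local step per round:
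$$\pi^{k+1}_{tm}=\pi^k_{tm}R_{tm}(\Theta^k_t,\pi^k_t),\qquad \Theta^{k+1}_t=\sum_{t'}W_{tt'}\big(\Theta^k_{t'}-\eta\,G_{t'}(\Theta^k_{t'},\pi^k_{t'})\big).\tag{1}$$
All normalization factors are absorbed in the learning rate $\eta$. FedEM is the case $W=J:=\mathbf 1\mathbf 1^\top/T$.

Let $Q=I_M-\mathbf 1\mathbf 1^\top/M$. The *spread* $V^k=Q\langle\Theta^k\rangle$ vanishes exactly when the network averages of the $M$ components coincide.

### 2.2 Assumptions

Let $L_t(\theta)=E_t\,l(\theta;\cdot)$ and $L=\langle L_t\rangle$. We place the minimizer of $L$, which we call the *FedAvg model*, at the origin. We write $f^\circ=L(0)$ and $g_t=\nabla L_t(0)$. Below, $B$ and $\mu$ are positive constants.

**Assumption 1** (Smoothness). *The loss is real analytic in $\theta$, and its derivatives of orders one to three are bounded by $B$.*

**Assumption 2** (Nondegenerate global model). *For all $\theta$, $\nabla L(\theta)\cdot\theta\ge\mu\min\{|\theta|^2,|\theta|\}$.*

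**Assumption 3** (Heterogeneity). *We have $|g_t|\ge\mu$ for all $t$, and $\langle gg^\top\rangle\succeq\mu I$.*

Assumption 1 holds for logistic regression with bounded features. Assumption 2 holds when $L$ is convex with a positive definite Hessian at its minimizer. For the main results we also assume the following.

**Assumption 4** (Lazy gossip on an expander). *$W=\lambda I+(1-\lambda)P$, where $P$ is symmetric and stochastic and $\|P-J\|_2\le T^{-a}$. The constants $\lambda\in(0,1)$ and $a\in(0,1/2]$ are fixed. We set $\kappa=\lambda/(1-\lambda)$.*

This covers complete graphs, Ramanujan graphs of polynomial degree and, with high probability, lazy Metropolis weights on dense Erdős–Rényi graphs. Datasets may be placed on the graph arbitrarily.

In a *random start*, the $\pi^0_t$ are uniform on the simplex, the $\theta^0_{tm}$ have a common law supported in the ball of radius $B$, and all these variables are independent. The *warm start* is the special case $\theta^0_{tm}=0$.

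Unless stated otherwise, constants are positive and depend only on $M,d,B,\mu,\lambda,a$.

## 3 Separation and Collapse

### 3.1 Client-Server Algorithm

**Theorem 3.1.** *Under Assumptions 1–3, there is a constant $r_0$ such that, for every $T$ and every $\eta\le1/B$, FedEM with the warm start almost surely satisfies*
$$\liminf_{k\to\infty}|V^k|\ge r_0 .\tag{2}$$
*If its iterates are bounded, they converge to a fixed point with all $R_{tm}\le1$ and with objective value below $f^\circ$.*

We say that the components *separate* when (2) holds. The proof is in App. B.

### 3.2 Fully Decentralized Algorithm: Existence of Traps

A fixed point of (1) is *locked* if each client puts all its weight on one component and has $R_{tm}<1$ for all the others. Near such a point, the remaining weights decay geometrically.

**Theorem 3.2.** *Let $W$ be any gossip matrix.*

*(a) If $\lambda_2(W)>0$, there is a problem satisfying Assumptions 1–3 on which, for every sufficiently small $\eta$, D-FedEM has a Lyapunov stable locked fixed point with $\max_{t,m}|\theta_{tm}|=O(\eta)$. Here constants may depend on $W$.*

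*(b) If $\lambda_2(W)\le0$ and Assumptions 1–3 hold, there are constants $r,\eta_0$ such that, for $\eta\le\eta_0$, no locked fixed point has $\max_{t,m}|\theta_{tm}|\le r$.*

**Remark 1.** Case (a) applies to every gossip matrix on a graph whose complement is connected. Indeed, the support of $W$ and its complement are then both connected, so the support contains an induced path on four vertices [15]. The corresponding principal submatrix has two positive eigenvalues, and interlacing gives $\lambda_2(W)>0$. This includes rings with $T\ge5$ and, with high probability, the graphs $G(T,1/2)$ used in [1, App. J.1].

### 3.3 Fully Decentralized Algorithm: The Threshold

Theorem 3.2 does not say whether traps are reached. We say that a run *collapses* if, for a constant $C$,
$$\max_{t,m}|\theta^k_{tm}|\le C\eta\quad\text{and}\quad|V^k|\le C\eta^2\qquad\text{for all }k\ge C\eta^{-1}\log(1/\eta),\tag{3}$$
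and the weights of all but $2\eta^2T$ clients converge to a vertex of the simplex. Such a run appears to have found a clear clustering. Yet the loss of every client stays within $O(\eta)$ of its loss under the FedAvg model.

**Theorem 3.3.** *Under Assumptions 1–4, there are constants $\eta_0,\beta_0$ with the following property. If $\eta\le\eta_0$ and $\sqrt\eta\log T\ge\beta_0$, then D-FedEM with any random start collapses with probability at least $1-T^{-1/4}$.*

For the warm start we determine the best constant. Let $\varpi(s)$ solve the replicator equation
$$\dot\varpi_m=\varpi_m(\varpi_m-|\varpi|^2),$$
with $\varpi(0)$ uniform on the simplex. Define
$$\phi(s)=\frac{\mathbb E[1-|\varpi(s)|^2]}{M-1},\qquad \chi(\tau)=\big\langle\phi(\kappa|g_t|^2\tau)\,g_tg_t^\top\big\rangle,\qquad \beta=2\int_0^\infty\!\sqrt{\lambda_{\max}(\chi(\tau))}\,d\tau .\tag{4}$$
The function $\phi$ decays exponentially (Lemma C.4), so $\beta$ lies between two constants.

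**Theorem 3.4.** *Consider a sequence of problems satisfying Assumptions 1–4 with the same constants, with $T\to\infty$ and $\eta\to0$. Run D-FedEM from the warm start.*

*(a) If $\liminf\sqrt\eta\log T/\beta>1$, the run collapses with probability tending to one.*

*(b) Suppose that, for a fixed $\gamma_0>0$ and all $\tau$, each eigenvalue of $\chi(\tau)$ either equals $\lambda_{\max}(\chi(\tau))$ or is at most $(1-\gamma_0)\lambda_{\max}(\chi(\tau))$. If $\limsup\sqrt\eta\log T/\beta<1$, the components separate with probability tending to one.*

The eigenvalue condition in (b) is automatic when $d=1$. Theorems 3.3 and 3.4 are proved in App. C and D.

The intuition is a race between two instabilities. Under lazy gossip, a client's copy of component $m$ is displaced by about $-\eta\kappa\pi_{tm}g_t$. The component it already favors therefore fits its data best, and its weights polarize in about $1/\eta$ rounds. Meanwhile, the spread is seeded by fluctuations of size $T^{-1/2}$ and grows at rate $\sqrt{\eta\lambda_{\max}(\chi(\eta k))}$. This rate is sustained only by clients that are still undecided. The total amplification is about $e^{\beta/(2\sqrt\eta)}$, and the outcome depends on whether it exceeds $\sqrt T$.

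## 4 An Example

Let $M=2$, and suppose that $|g_t|=\gamma$ for all $t$. The replicator equation can then be solved explicitly. With $e^s=1/\cos^2\alpha$,
$$\phi(s)=\frac12\int_0^1\frac{1-x^2}{1-x^2+e^sx^2}\,dx=\frac{\cot^2\alpha}{2}\Big(\frac{2\alpha}{\sin2\alpha}-1\Big).$$
Substituting in (4) gives
$$\beta=b_\star\frac{\sqrt{\lambda_{\max}\langle gg^\top\rangle}}{\kappa\gamma^2},\qquad b_\star=\sqrt2\int_0^\pi\sqrt{\frac{x}{\sin x}-1}\,dx\approx6.1 .$$
For isotropic gradients, the critical learning rate is $b_\star^2/(\kappa^2\gamma^2d\log^2T)$. Stronger heterogeneity thus makes collapse easier.

For a concrete problem, take $d=1$ and $l(\theta;y)=\log\cosh(\theta-y)$. Half of the clients hold the label $+1$ and half hold $-1$.

For $\eta\le1$, FedEM stays in $[-1,1]$. By Theorem 3.1 it converges to a point with $\theta_1\ne\theta_2$ and all $R_{tm}\le1$. At such a point each client uses only its nearer component, so $\{\theta_1,\theta_2\}=\{-1,1\}$ and every label is predicted exactly.

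Now take $W=(I+J)/2$, which has spectral gap $1/2$. Above the threshold, with high probability, D-FedEM predicts $O(\eta)$ at every client forever.

## 5 Conclusion

We showed that FedEM and D-FedEM can have opposite outcomes from the same initialization, despite their matching stationarity rates. The sign of $\lambda_2(W)$ decides whether locked states can exist near the FedAvg model. On lazy expanders, $\sqrt\eta\log T$ decides whether collapse occurs.

Our analysis concerns small learning rates and one full-batch step per round. Stochastic gradients, and the threshold on sparse or non-lazy networks, remain open. In particular, we do not claim to explain why D-FedEM performs no better than FedAvg on CIFAR10 in [1, App. J.1]. Measuring $V^k$ in that experiment would test whether collapse is responsible.

# Appendix

## A Additional Notations and Basic Estimates

A prime denotes the value at the next round. For arrays indexed by clients, $\|x\|_p=\langle|x_t|^p\rangle^{1/p}$ and $\|x\|_\infty=\max_t|x_t|$. The constants $c,C$ may change from line to line. Except for FedEM, $\eta$ is assumed sufficiently small. We decompose
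$$\Theta_t=\mathbf 1z^\top+V+X_t,\qquad z\in\mathbb R^d,\quad V=Q\langle\Theta\rangle,\quad\langle X\rangle=0 .$$

**Derivatives.** Put $u_t=Q\log\pi_t$. Then $u_t'=u_t+h_t$, where $h_t=Q(\log R_{tm})_m$. The functions $\log(p_{\theta_m}/\bar p)$ have bounded first and second derivatives in $(\Theta,u)$. Hence so do $\log R_{tm}$, $h_t$, $f_t$ and $G_t$.

Let $S(\pi)=\operatorname{diag}\pi-\pi\pi^\top$. At a point $\Theta=\mathbf 1z^\top$, with $g=\nabla L_t(z)$ and any $u$, direct computation gives
$$\begin{gathered}R_{tm}=1,\qquad G_t=\pi g^\top,\qquad D_uG_t[\dot u]=S(\pi)\dot u\,g^\top,\\ D\log R_{tm}[\dot\Theta,\dot u]=\pi^\top\dot\Theta g-(\dot\Theta g)_m,\qquad Dh_t[\dot\Theta,\dot u]=-Q\dot\Theta g .\end{gathered}\tag{5}$$
Expansions in $\Theta$ extend to the boundary of the simplex by continuity.

**Consensus.** Under Assumption 4,
$$W^j-J=\sum_{i=0}^j\binom ji\lambda^{j-i}(1-\lambda)^i(P^i-J),\qquad\|P^i-J\|_{\infty\to\infty}\le\min\{2,T^{1/2-ai}\}\le3\cdot2^{-ai}.\tag{6}$$
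By symmetry of $W$, we get $\|W^j-J\|_{p\to p}\le3\varrho^j$ for $p\in\{1,\infty\}$, where $\varrho=\lambda+(1-\lambda)2^{-a}<1$. On arrays of mean zero, the norm $[X]_p=\sup_{j\ge0}\varrho^{-j}\|W^jX\|_p$ is equivalent to $\|X\|_p$, and $W$ contracts it by the factor $\varrho$.

Set $\iota=\eta$ for the warm start and $\iota=1$ otherwise. Since $X'=(W-J)(X-\eta G)$,
$$\|X^k\|_\infty\le\epsilon_k:=C(\eta+\iota\varrho^k).\tag{7}$$
Moreover, $z'=z-\frac\eta M\nabla L(z)+O(\eta(\epsilon_k+|V|))$. For $|z|\le B+1$, Assumption 2 therefore gives
$$|z'|\le(1-c\eta)|z|+C\eta(\epsilon_k+|V|).\tag{8}$$

## B Fixed Points and Descent

### B.1 Supporting Lemmas

Let $\Gamma=W(I-W)^{+}$, where $+$ denotes the pseudoinverse.

**Lemma B.1.** *There is a constant $r$ such that every fixed point with $\max|\theta_{tm}|\le r$ and all $R_{tm}\le1$ has the following properties. Under Assumption 4, $|V|\le C\eta$. If $\lambda_2(W)\le0$, then $Q\Theta_t=0$ for every $t$. For $W=J$ this holds for every $\eta$.*

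*Proof.* At a fixed point, $\langle G\rangle=0$ and $X=-\eta\Gamma G$. Let $\tilde g_t=g_t+O(r)$ be the gradient of $L_t$ at the mean of the components of client $t$, and let $y_t=Q\Theta_t\tilde g_t$.

By (5), the conditions $R_{tm}\le1$ imply $\pi_t\cdot y_t\le\min_my_{tm}+C|Q\Theta_t|^2$. The entries of $y_t$ sum to zero, so their minimum is at most $-c|y_t|$. Also $G_t\cdot Q\Theta_t=\pi_t\cdot y_t+O(|Q\Theta_t|^2)$. Averaging over $t$ and writing $x=\|QX\|_2$, we obtain
$$c\langle|y|\rangle\le\eta\langle QG\cdot\Gamma QG\rangle+C(|V|^2+x^2).$$
For small $r$, Assumption 3 gives $\langle|y|\rangle\ge c|V|-Cx$.

Under Assumption 4, $\Gamma$ is bounded and $x\le C\eta$. Thus $c|V|\le C\eta+C|V|^2$, which proves the first claim for small $r$.

If $\lambda_2(W)\le0$, the eigenvalues of $\Gamma$ lie in $[-1/2,0]$, so $\Gamma\preceq-2\Gamma^2$. The first term on the right is then at most $-2x^2/\eta$. It follows that $x\le C\sqrt\eta|V|$, and then that $c|V|\le C|V|^2$. Hence $V=0$ and $x=0$. For $W=J$, both $\Gamma$ and $x$ vanish from the outset. ∎

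We use the usual penalized potential of decentralized gradient methods (see [13]), adapted to the order of the updates in (1):
$$\Phi=\langle f_t(\Theta_t,\pi_t)\rangle+\frac1{2\eta}\langle X\cdot(W^{-1}-I)X\rangle .$$
Under Assumption 4, $W\succeq\lambda I/2$ for large $T$. For FedEM we have $X=0$ and omit the second term.

**Lemma B.2.** *Consider the warm start, either for FedEM with $\eta\le1/B$ or under Assumption 4 with $T$ large. Either $\|\Theta^k\|_\infty\to\infty$, or the iterates converge to a fixed point with all $R_{tm}\le1$. Moreover, there is a constant $C_1$ such that (2) holds whenever $\Phi^k<f^\circ-C_1\eta$ for some $k$. For FedEM, $\Phi^k<f^\circ$ suffices.*

*Proof.* Jensen's inequality gives the EM surrogate bound used in [1]:
$$f_t(\Theta',\pi')\le f_t(\Theta,\pi)+G_t\cdot(\Theta'-\Theta)+\tfrac B2|\Theta'-\Theta|^2-\mathrm{KL}(\pi'\|\pi).$$
The array $\Theta'$ minimizes the sum of $\langle G\cdot(\Theta'-\Theta)\rangle$, $\|\Theta'-\Theta\|_2^2/2\eta$ and the penalty. This objective is $1/\eta$-strongly convex. For FedEM the minimization is over arrays with identical entries. In both cases,
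$$\Phi-\Phi'\ge\tfrac1{2\eta}\|\Theta'-\Theta\|_2^2+\|\sqrt{\pi'}-\sqrt\pi\|_2^2 .\tag{9}$$

We now follow the finite-length argument of [14]. In this paragraph, constants may depend on $T$, $\eta$ and the neighborhood considered. Regard $\Phi$ as an analytic function of $x=(\Theta,\sqrt\pi)$, with each $\sqrt{\pi_t}$ on the unit sphere. Up to normalization, its gradient has blocks $-W^{-1}(\Theta'-\Theta)/\eta$ (without $W^{-1}$ for FedEM) and $-2\sqrt{\pi_{tm}}(R_{tm}-1)$. Since $\sqrt{\pi'}-\sqrt\pi=\sqrt\pi(\sqrt R-1)$, we have $|\operatorname{grad}\Phi|\le C|x'-x|$ locally. Near a cluster point with value $\Phi^*$, the Łojasiewicz inequality states that $|\Phi-\Phi^*|^{1-\alpha}\le C|\operatorname{grad}\Phi|$ for some $\alpha\in(0,1)$. With (9), this gives
$$|x'-x|\le C\big[(\Phi-\Phi^*)^\alpha-(\Phi'-\Phi^*)^\alpha\big].$$
The right side telescopes, so a sequence with a cluster point converges to it. At the limit $R_{tm}\le1$, since otherwise the positive weight $\pi^k_{tm}$ would grow geometrically.

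By Assumptions 1–2 and (7),
$$\Phi\ge f^\circ+\tfrac\mu2\min\{|z|^2,1\}-C|V|-C\eta,\tag{10}$$
where the last term is absent for FedEM. By Lemma B.1, a limit with $\max|\theta_{tm}|\le r$ has $\Phi\ge f^\circ-C_1\eta$, or $\Phi\ge f^\circ$ for FedEM. Our hypothesis excludes this. Thus $|z^k|+|V^k|\ge r/2$ for all large $k$. Together with $\Phi^k<f^\circ$ and (10), this proves (2). ∎

### B.2 Proof of Theorem 3.1

We have $\Phi^0=f^\circ$, and $\langle G^0\rangle=\langle\pi^0g^\top\rangle$ is almost surely nonzero. By (9), $\Phi^1<f^\circ$, and Lemma B.2 applies. ∎

### B.3 Proof of Theorem 3.2

Part (b) follows from Lemma B.1, because $Q\Theta_t=0$ forces $R_{tm}=1$ for all $m$.

For (a), let $v$ be an eigenvector for $\lambda_2(W)$, so that $\Gamma v=\kappa_2v$ with $\kappa_2>0$. Let $Z=\{t:v_t=0\}$ and choose $0<b<\kappa_2\min_{t\notin Z}|v_t|$. For small $\varepsilon>0$, the vector $g=v+\varepsilon(\mathbf 1_Z-|Z|/T)$ has mean zero and satisfies
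$$g_t\big(b+(\Gamma g)_t\big)>0\quad\text{for all }t .$$
Rescale $g$ and $b$ so that $|g_t|<1$. Take $L_t(\theta)=\log\cosh(\theta-y_t)$, with a single sample $y_t$ defined by $\tanh y_t=-g_t$. Assumptions 1–3 hold.

For $\eta\le1$, the map $\vartheta\mapsto W(\vartheta_t-\eta\nabla L_t(\vartheta_t))_t$ is nonexpansive in the maximum norm and preserves $[\min y,\max y]^T$. It therefore has a fixed point $\vartheta$. There, $\vartheta-\langle\vartheta\rangle=O(\eta)$ and $\langle\nabla L_t(\vartheta_t)\rangle=0$. Hence $\vartheta=O(\eta)$ and $\vartheta=\langle\vartheta\rangle-\eta\Gamma g+O(\eta^2)$.

Give all weight to component 1. Set $\theta_{t1}=\vartheta_t$, and $\theta_{tm}=\langle\vartheta\rangle+\eta b$ for $m\ge2$. This is a fixed point of (1). It is locked, because for $m\ge2$
$$\log R_{tm}=-\eta g_t\big(b+(\Gamma g)_t\big)+O(\eta^2)<0 .$$

In a neighborhood of this point, $\max_t(1-\pi_{t1})$ decays geometrically. The update of $\Theta$ differs by $O(\max_t(1-\pi_{t1}))$ from the nonexpansive map obtained when $\pi_{t1}=1$. These perturbations have an arbitrarily small sum if the initial point is close enough, which proves stability. ∎

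## C The Symmetrized Process

Assumptions 1–4 hold from now on. In the spirit of propagation of chaos [16], we compare D-FedEM with a process in which the spread is removed. It starts from $\Theta^0-Q\langle\Theta^0\rangle$, updates the weights as in (1), and uses
$$\Theta'=W(\Theta-\eta G)+\eta F,\qquad F^k:=Q\langle G^k\rangle .$$

All quantities in this appendix refer to this process. It has $V=0$ and satisfies (7) and (8), so $|z^k|\le Ce^{-c\eta k}+C\eta$. For the warm start, $|z^k|\le C\eta$. We write $g^k_t=\nabla L_t(z^k)$, and note that $g^{k+1}_t-g^k_t=O(\eta)$.

The law of the process is invariant under permutations of the components. Hence $\mathbb EF^k=0$ and $\mathbb E\pi^k_{tm}=1/M$.

**Lemma C.1.** *For $p\in\{1,\infty\}$, the difference $\Delta$ between two runs satisfies*
$$\|\Delta\Theta^k\|_p+\|\Delta u^k\|_p\le Ce^{C\eta k}\big(\|\Delta\Theta^0\|_p+\|\Delta u^0\|_p\big).$$
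*For deterministic $C$-Lipschitz functions $\varphi_t$, we have $\operatorname{Var}\langle\varphi_t(\Theta^k_t,u^k_t)\rangle\le Ce^{C\eta k}/T$. For the warm start and $k\le1/\eta$, we have $\mathbb E|F^k-F^0|^2\le C(\eta k)^2/T$.*

*Proof.* Let $N=A[\Delta X]_p+|\Delta z|+\|\Delta u\|_p$, with $A\ge1$ a large constant. Both runs satisfy (7), so (5) gives
$$|\Delta h_t|\le C|\Delta X_t|+C\epsilon_k(|\Delta z|+|\Delta u_t|).$$
We also have
$$[\Delta X']_p\le\varrho[\Delta X]_p+C\eta N,\qquad|\Delta z'|\le|\Delta z|+C\eta N .$$
If $A(1-\varrho)$ is large enough, then $N'\le(1+C\epsilon_k)N$. This proves the first claim.

Resampling the initial data of client $t$ gives $N^0\le C(1+|\Delta u^0_t|)/T$ for $p=1$. Since $u^0_t$ has finite variance, the Efron–Stein inequality proves the second claim.

For the warm start, $\Delta\Theta^0=0$ and $\epsilon_k\le C\eta$. The same recursions give $\|\Delta X^k\|_1\le C\eta N^0$, and then
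$$\|\Delta\Theta^k\|_1+\|\Delta u^k-\Delta u^0\|_1\le C\eta kN^0 .$$
For the resampled client, $G^k_t-G^0_t=O(\eta k)$ in both runs. Thus $F^k-F^0$ changes by at most $C\eta k(1+|\Delta u^0_t|)/T$, and Efron–Stein applies again. ∎

The next lemma isolates the self-influence of a client. Its main error term is proportional to the weight gap, which allows us to resolve near ties.

**Lemma C.2.** *For a client $t$ and components $m,\tilde m$, let $v=u_{tm}-u_{t\tilde m}$ and $s=\pi_{tm}-\pi_{t\tilde m}$. Then*
$$\big|v^{k+1}-v^k-\eta\kappa|g^k_t|^2s^k\big|\le C\eta^2|s^k|+\xi^k_t,$$
*where $\xi^k_t\ge0$ and $\mathbb E\langle\xi^k\rangle\le C\iota e^{-ck}+C\eta e^{C\eta k}T^{-a}$.*

*Proof.* Write $g=g^k_t$ and $\delta=\theta_{tm}-\theta_{t\tilde m}$, and put
$$\nu=\eta|F^k|+\big|\big((P-J)(X^k-\eta G^k)\big)_t\big|+\iota\varrho^k .$$
By Lemma C.1, (7) and Assumption 4, $\mathbb E\langle\nu\rangle$ obeys the bound claimed for $\mathbb E\langle\xi^k\rangle$.

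Hold $\bar p$ fixed, and let $\theta$ range over the convex hull of the client's components. The function $\log E_t[p_\theta/\bar p]$ has gradient $-g+O(\epsilon_k)$. The function $E_t[\nabla l(\theta)p_\theta/\bar p]$ is Lipschitz and equals $g+O(\epsilon_k)$. Row $m$ of $G_t$ is $\pi_{tm}$ times its value at $\theta_{tm}$. Using $W-J=\lambda(I-J)+(1-\lambda)(P-J)$, we obtain
$$\begin{aligned}\delta'&=\lambda(\delta-\eta sg)+O(\eta|\delta|+\eta^2|s|+\nu),\\ v'&=v-\delta\cdot g+O(\eta|\delta|+\nu),\\ s'&=s+O(\eta|s|+|\delta|+\nu).\end{aligned}$$

Let $y=\delta+\eta\kappa sg$. Since $\lambda(1+\kappa)=\kappa$,
$$|y'|\le(\lambda+C\eta)|y|+C\eta^2|s|+C\nu,\qquad|s'|\ge(1-C\eta)|s|-C|y|-C\nu .$$
For a large constant $A$, the quantity $\tilde y=(|y|-A\eta^2|s|)_+$ therefore satisfies $\tilde y'\le\frac{1+\lambda}2\tilde y+C\nu$, with $\tilde y^0\le C\iota$. Finally,
$$v'=v+\eta\kappa|g|^2s+O(\eta^2|s|+\tilde y+\nu).$$
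The claim follows with $\xi=C(\max_{m,\tilde m}\tilde y+\nu)$. ∎

Define $\psi^k=\langle1-|\pi^k_t|^2\rangle$. Set $k_0=\lceil\log^2(1/\eta)\rceil$ and $K_\eta=\lceil A_0\eta^{-1}\log(1/\eta)\rceil$, where $A_0$ is a constant chosen later.

**Lemma C.3.** *Suppose that $\sqrt\eta\log T$ is bounded below by a positive constant. For small $\eta$ and all $k\le K_\eta$, we have $\mathbb E\psi^k\le Ce^{-c_1\eta k}$. The constants $C,c_1$ do not depend on $A_0$.*

*Proof.* **Near ties are rare.** Fix all initial data except $u^0_t$, and compare two values of $u^0_t$. By Lemma C.1, $\|\Delta\Theta^k\|_\infty\le C\eta k_0|\Delta u^0_t|$ for $k\le k_0$.

For fixed $\Theta$, the map $u\mapsto(\log E_tq_m)_m$ has Jacobian $I-\mathcal A$, where $\mathcal A_{mj}=E_t[q_mq_j]/E_tq_m$. This matrix is stochastic, and $\mathcal A_{mj}\ge e^{-C\epsilon_k}\pi_j$. It therefore contracts the seminorm $\operatorname{osc}=\max-\min$ by the factor $1-e^{-C\epsilon_k}$. Consequently,
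$$\operatorname{osc}\Delta u^{k+1}_t\ge e^{-C\epsilon_k}\operatorname{osc}\Delta u^k_t-C\eta k_0|\Delta u^0_t| .$$
Since $\sum_{k<k_0}\epsilon_k\le C$ and $\eta k_0^2\to0$, the map $u^0_t\mapsto u^{k_0}_t$ has a $C$-Lipschitz inverse. It also moves points by at most $C$.

The density of $u^0_t$ is proportional to $\prod_m\pi_m$, whose logarithm is Lipschitz in $u$. Hence the law of $u^{k_0}_t$ is at most $C$ times the law of $u^0_t$. Let $\gamma_t$ be the gap between the two largest entries of $u^{k_0}_t$, capped at 1. We conclude that $\mathbb P(\gamma_t\le x)\le Cx$.

**The leading component wins.** Let $\Xi_t=\sum_{k=k_0}^{K_\eta}\xi^k_t$. By Lemma C.2, $\mathbb E\langle\Xi\rangle$ is smaller than every power of $\eta$. Suppose that $\Xi_t\le\gamma_t/4$, and let $m$ have the largest weight at round $k_0$. For each $\tilde m\ne m$, set
$$\tilde v^k=v^k-\sum_{j=k}^{K_\eta}\xi^j_t,\qquad\text{so that}\quad\tilde v^{k_0}\ge3\gamma_t/4 .$$

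As long as all the $\tilde v$ are at least $\gamma_t/2$, component $m$ leads and $c\min\{v,1\}\le s\le v\le2\tilde v$. Lemma C.2 then gives $\tilde v'\ge(1-C\eta^2)\tilde v$. After $C/\eta$ rounds we have $|g^k_t|\ge\mu/2$, and it gives
$$\tilde v'\ge\tilde v+c\eta\min\{\tilde v,1\}.$$
Thus the lower bound $\gamma_t/2$ persists, and $v^k\ge c\eta k-C\log(2/\gamma_t)$. It follows that $1-|\pi^k_t|^2\le C\gamma_t^{-C}e^{-c\eta k}$.

For $k\ge k_0$ and $x\in(0,1]$, we obtain
$$\mathbb E\psi^k\le Cx+4\,\mathbb E\langle\Xi\rangle/x+Cx^{-C}e^{-c\eta k}.$$
Take $x=e^{-c_1\eta k}$ with $c_1$ small. For $k<k_0$ the claim is trivial. ∎

The response of the network to a spread is described by the linear operator
$$\mathcal C^k[U]=\big\langle S(\pi^k_t)\,U\,g^k_t(g^k_t)^\top\big\rangle .$$
Since $S(\pi)\succeq0$ has trace $1-|\pi|^2$, we have $\|\mathcal C^k\|\le C\psi^k$.

**Lemma C.4.** *The function $\phi$ is positive, Lipschitz and nonincreasing, and $\phi(s)\le Ce^{-cs}$. For the warm start and fixed $\tau_1$, as $T\to\infty$ and $\eta\to0$,*
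$$\max_{k\le\tau_1/\eta}\ \sup_{|U|\le1}\big|\mathcal C^k[U]-QU\chi(\eta k)\big|\to0\quad\text{in probability.}$$

*Proof.* Positivity and the Lipschitz bound are immediate. Monotonicity follows from $\frac d{ds}|\varpi|^2=2(\sum_m\varpi_m^3-|\varpi|^4)\ge0$. In logarithmic coordinates the replicator equation reads $\dot u=Q\varpi$. The gaps of the leading component satisfy $\dot v\ge c\min\{v,1\}$, and the exponential bound follows as in Lemma C.3.

Lemma C.2 gives $u_t'=u_t+\eta\kappa|g_t|^2Q\pi_t+O(\eta^2+\xi_t)$. Let $\varpi_t$ solve the replicator equation from $\pi^0_t$. By Gronwall's inequality,
$$\max_{k\le\tau_1/\eta}\big|\pi^k_t-\varpi_t(\kappa|g_t|^2\eta k)\big|\le C_{\tau_1}\Big(\eta+\sum_{k\le\tau_1/\eta}\xi^k_t\Big).$$
The expected average of the right side is $O(\eta+T^{-a})$. The $\varpi_t$ are independent and uniformly Lipschitz, and $\mathbb ES(\varpi(s))=\phi(s)Q$ by symmetry. Chebyshev's inequality on a finite grid of times completes the proof. ∎

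## D Proofs of the Threshold Theorems

### D.1 Comparison with the Symmetrized Process

Run both processes from the same random draw. From now on, $\Theta,\pi,V,G$ refer to D-FedEM, while $F^k,\mathcal C^k,\psi^k,g^k_t$ still refer to the symmetrized process. Let $\Delta$ denote D-FedEM minus the symmetrized process. For a large constant $A$, define
$$U^k=\sum_{j<k}V^j,\qquad w_t=\Delta u_t+Ug^k_t,\qquad b=A[\Delta X]_\infty+|\Delta z|+\|w\|_\infty,\qquad n=|U|+|V|+b .$$
Let $D=\|\Delta\Theta\|_\infty$. Then $D\le C(|V|+b)$ and $\|\Delta u\|_\infty\le Cn$. We have $n^0=|V^0|$, and $n'\le C(n+|F^k|)$ in every round.

For $k\ge k_0$, and for all $k$ under the warm start, we have $\epsilon_k\le C\eta$. In these rounds, (5) gives
$$\begin{aligned}\Delta G_t&=S_t\,\Delta u_t\,(g^k_t)^\top+O(D+\eta n+n^2),\\ \Delta h_t&=-(V+Q\Delta X_t)g^k_t+O((\eta+D)n),\end{aligned}$$
where $S_t$ is $S$ evaluated at the symmetrized weights. The second line uses that $Dh_t$ in (5) does not depend on $u$.

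It follows that $|w_t'-w_t|\le C|\Delta X_t|+C(\eta+D)n$. The first term is absorbed by the contraction of $A[\Delta X]_\infty$, as in Lemma C.1. Since $V'=V-\eta Q\langle G\rangle$, we obtain
$$V'=V+\eta\,\mathcal C^k[U]-\eta F^k+\eta\,O(|V|+b+\eta n+n^2),\tag{11}$$
$$b'\le b+C(\eta+D)n .\tag{12}$$

**Lemma D.1.** *Suppose that $|V^0|\le\zeta$, and that $|F^k|\le\zeta$ and $\|\mathcal C^k\|\le\omega_k^2$ for $k\le K_\eta$. Suppose that $\omega_k\in[\eta^{1/8},C]$ is nonincreasing. Then*
$$\max_{k\le K_\eta}n^k\le\zeta\exp\Big(\sqrt\eta\sum_{k<K_\eta}\omega_k+\eta^{-2/5}\Big),$$
*provided that the right side is at most $\eta$.*

*Proof.* Up to round $k_0$ we have $n\le C^{k_0}\zeta$. Afterwards, let
$$N=\omega_k|U|+\eta^{-1/2}|V|+\eta^{-1/4}b,\qquad\text{so that}\quad n\le\eta^{-1/8}N .$$
While $n\le\eta$, the relation $U'=U+V$ and (11)–(12) give
$$N'\le(1+\sqrt\eta\,\omega_k+C\eta^{5/8})N+\sqrt\eta\,\zeta .$$
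The claim follows by induction, because $k_0+\eta^{5/8}K_\eta+\log(K_\eta/\eta)=o(\eta^{-2/5})$. ∎

The next lemma is deterministic. It turns control up to round $K_\eta$ into control for all time.

**Lemma D.2.** *Let $H_t=\nabla^2L_t(0)$ and $T^{-a}\le\eta^3$. Suppose that $\|\Theta^k\|_\infty\le C\eta$ for $K_\eta-1/\eta\le k\le K_\eta$. Suppose that, at round $K_\eta$,*
$$|V|\le\eta^2,\qquad\langle1-|\pi_t|^2\rangle\le\eta^5,\qquad\big|\langle(\pi_{tm}-1/M)Y_t\rangle\big|\le\eta^2$$
*for all $m$ and each of $Y_t=g_t$, $H_t$, $H_tg_t$. Then the run collapses.*

*Proof.* Let $\sigma_t$ be the leading component of client $t$ at round $K_\eta$. Let $x_t$ be the matrix with $g_t^\top$ in row $\sigma_t$ and zeros elsewhere. Since $1-\pi_{t\sigma_t}\le1-|\pi_t|^2$, the last hypothesis holds, up to a factor 2, with $\mathbb 1\{\sigma_t=m\}$ in place of $\pi_{tm}$. In particular, $\langle x\rangle=O(\eta^2)$.

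**An exceptional set.** Put $i_0=\lceil1/a\rceil$. Let $\mathcal B_0$ consist of the clients with $1-\pi_{t\sigma_t}>\eta^2$, together with those for which $|((P^i-J)x)_t|>\eta$ for some $1\le i\le i_0$. Its density is at most $\eta^3+C\eta^4$. Define
$$\mathcal B_{j+1}=\mathcal B_0\cup\{t:(P^i\mathbf 1_{\mathcal B_j})_t>\eta\text{ for some }1\le i\le i_0\}.$$
If $\mathcal B_j$ has density at most $2\eta^2$, Chebyshev's inequality and $\|P^i-J\|_2\le\eta^3$ bound the density of the second set by $C\eta^4$. The sets increase, so their union $\mathcal B$ has density at most $2\eta^2$. For $t\notin\mathcal B$ and $1\le i\le i_0$, we have $(P^i\mathbf 1_{\mathcal B})_t\le\eta$.

**Induction.** We show that, for all $k\ge K_\eta$,
$$|V^k|\le\eta^{3/2},\qquad1-\pi^k_{t\sigma_t}\le\eta^2\quad(t\notin\mathcal B).$$
Suppose that this holds up to round $k$. By (7) and (8), $\|\Theta^j\|_\infty\le C\eta$ for $K_\eta-1/\eta\le j\le k$. Weights change by factors $1+O(\eta)$ in this range, so throughout it $1-\pi^j_{t\sigma_t}\le C\eta^2$ for $t\notin\mathcal B$. For these clients,
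$$G^j_{tm}=\mathbb 1\{\sigma_t=m\}(g_t+H_t\theta^j_{tm})+O(\eta^2).\tag{13}$$

In particular, $|G^j-x|\le C(\eta+\mathbf 1_{\mathcal B})$ at every client. For $t\notin\mathcal B$ and every $i\ge0$, it follows that
$$\big((P^i-J)G^j\big)_t=\mathbb 1\{i=0\}\,x_t+O(\eta2^{-ai}).$$
For $i\le i_0$ this uses the construction of $\mathcal B$. For $i>i_0$ it uses the bound $T^{1/2-ai}$ in (6). Unrolling $X'=(W-J)(X-\eta G)$ with (6), and summing $\sum_{j\ge1}\lambda^j=\kappa$, we get
$$X^k_t=-\eta\kappa x_t+O(\eta^2)\qquad(t\notin\mathcal B).\tag{14}$$

Insert (14) in (13) and average over clients. With $H=\langle H_t\rangle\succeq\mu I$, and $V_m$ denoting row $m$ of $V$,
$$\langle G_{tm}\rangle=\tfrac1M\big(H(z+V_m)-\eta\kappa\langle H_tg_t\rangle\big)+O(\eta^2).$$
Hence $V'=V(I-\eta H/M)+O(\eta^3)$. Iterating from round $K_\eta$ gives $|V^{k+1}|\le C\eta^2$.

For $t\notin\mathcal B$ and $m\ne\sigma_t$, equations (5) and (14) give
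$$\log R_{t\sigma_t}-\log R_{tm}=\eta\kappa|g_t|^2+O(\eta^{3/2})\ge c\eta .$$
Thus $\pi_{t\sigma_t}$ increases, and the other weights decay geometrically. This closes the induction and proves the lemma. ∎

### D.2 Proof of Theorem 3.3 and Theorem 3.4(a)

Choose $A_0$ so that $e^{-c_1\eta K_\eta}\le\eta^6$, and so that the symmetrized process has $|z^k|\le C\eta$ for $k\ge K_\eta/2$. Fix $\varepsilon\in(0,1/4]$ and set $\zeta=T^{-1/2+\varepsilon}$.

By Lemmas C.1 and C.3 and Chebyshev's inequality, the following hold with probability at least $1-\eta^{-O(1)}T^{-2\varepsilon}\ge1-T^{-\varepsilon}$:

- $|V^0|\le\zeta$;
- $|F^k|\le\zeta$ and $\psi^k\le Ce^{-c_1\eta k}$ for all $k\le K_\eta$;
- in the symmetrized process, $|\langle(\pi_{tm}-1/M)Y_t\rangle|\le\zeta$ at round $K_\eta$, for all $m$ and the three choices of $Y_t$.

On this event, Lemma D.2 applies as soon as $\max_{k\le K_\eta}n^k\le e^{-c/\sqrt\eta}$. We obtain this bound from Lemma D.1.

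For Theorem 3.3, take $\varepsilon=1/4$ and $\omega_k=Ce^{-c_1\eta k/2}+\eta^{1/8}$. Then $\max_kn^k\le T^{-1/4}e^{C/\sqrt\eta}$, which suffices if $\beta_0$ is large.

For Theorem 3.4(a), keep these $\omega_k$ for $k\ge\tau_1/\eta$. For smaller $k$, use
$$\omega_k=\max\Big\{\sqrt{\lambda_{\max}(\chi(\eta k))}+\varepsilon/\tau_1,\ \omega_{\lceil\tau_1/\eta\rceil}\Big\}.$$
By Lemma C.4, this choice is admissible with probability tending to one. If $\tau_1$ is large in terms of $\varepsilon$, then $\eta\sum_k\omega_k\le\beta/2+2\varepsilon+o(1)$. Lemma D.1 gives
$$\log\max_kn^k\le-(\tfrac12-\varepsilon)\log T+(\tfrac\beta2+3\varepsilon)\eta^{-1/2}.$$
For small $\varepsilon$, the right side is at most $-c/\sqrt\eta$. ∎

### D.3 Proof of Theorem 3.4(b)

Let $\Omega(\tau)=\chi(\tau)^{1/2}$, let $\omega(\tau)$ be its largest eigenvalue, and let $\mathcal E(\tau)$ be the corresponding eigenprojection. By Lemma C.4, we can fix $\tau_1$ and $c_2>0$ such that, far enough along the sequence,
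$$\tfrac12\sqrt\eta\log T\le\int_0^{\tau_1}\omega(\tau)\,d\tau-c_2 .\tag{15}$$
Fix a failure probability $\varepsilon>0$. In this proof, constants may also depend on $\tau_1,\gamma_0,\varepsilon$. On $[0,\tau_1+1]$ we have $cI\preceq\Omega\preceq CI$. The matrix $\Omega$ is Lipschitz there, and the eigenvalue condition makes $\mathcal E$ Lipschitz too.

**The initial fluctuation.** Let $k_1=\eta^{-3/5}$. With probability at least $1-\varepsilon-o(1)$, the error in Lemma C.4 is $o(1)$ and
$$\begin{gathered}|F^0\mathcal E(0)|\ge cT^{-1/2},\qquad|F^0|\le CT^{-1/2},\\ \max_{k\le k_1}|F^k-F^0|=o(T^{-1/2}),\qquad\max_{k\le\tau_1/\eta}|F^k|\le\eta^{-1}T^{-1/2}.\end{gathered}\tag{16}$$
For the first bound, apply the Berry–Esseen theorem to $T^{-1/2}\sum_t(\pi^0_{t1}-1/M)\,g_t\cdot y$, where $y$ is a unit vector in the range of $\mathcal E(0)$. Its variance is bounded below by Assumption 3. The other bounds follow from Lemma C.1 and Chebyshev's inequality, using $\sum_{k\le k_1}(\eta k)^2=O(\eta^{1/5})$. We work on this event.

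**Growth.** We diagonalize (11) as in the classical WKB approximation. Evaluating $\Omega,\omega,\mathcal E,\chi$ at $\tau=\eta k$, put
$$\tilde U=U-F^0\chi(0)^{-1},\qquad Z_\pm=\tilde U\Omega\pm\eta^{-1/2}V,$$
$$\alpha=|Z_+\mathcal E|,\qquad\alpha_\perp=|Z_+(I-\mathcal E)|+|Z_-| .$$
By (16), $\alpha^0\asymp T^{-1/2}$ and $\alpha^0_\perp\le\Lambda\alpha^0$ for a constant $\Lambda$.

Let $\vartheta=\max\{\eta^{1/8},T^{-1/4}\}$. We claim that, as long as $k\le\tau_1/\eta$ and $\alpha^k\le2\vartheta$,
$$\alpha^k_\perp\le\Lambda\alpha^k,\qquad b^k\le\alpha^k,\qquad\alpha^{k+1}=\big(1+\sqrt\eta(\omega+o(1))\big)\alpha^k,\tag{17}$$
with $o(1)$ uniform in $k$.

Assume the first two statements up to round $k$, and the third before round $k$. For $j\le k$, we then have $n^j\le C\alpha^j$ and $\sum_{i\le j}\alpha^i\le C\eta^{-1/2}\alpha^j$. Moreover,
$$F^j-F^0\chi(0)^{-1}\chi(\eta j)=o(\alpha^j).$$
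For $j\le k_1$ this follows from the third bound in (16). For $j>k_1$ it follows from the fourth, since $\alpha^j\ge e^{c\eta^{-1/10}}\alpha^0$. In particular, $|F^j|\le C\alpha^j$.

The relation $\Delta\Theta'=W(\Delta\Theta-\eta\Delta G)-\eta F$ now gives $D^j\le C\sqrt\eta\,\alpha^j$. Summing (12) shows that $b^k$ and $b^{k+1}$ are at most $C(\sqrt\eta+\vartheta)\alpha^k=o(\alpha^k)$. Thus (11) becomes
$$V'=V+\eta\tilde U\chi+o(\eta\alpha),\qquad\text{and hence}\qquad Z_\pm'=Z_\pm(I\pm\sqrt\eta\,\Omega)+o(\sqrt\eta\,\alpha).\tag{18}$$
Here we used that $\Omega$ changes by $O(\eta)$ per round. The same holds for $\mathcal E$, so the third statement in (17) follows. The eigenvalue condition gives
$$\alpha_\perp'\le\big(1+\sqrt\eta(\omega-c)\big)\alpha_\perp+o(\sqrt\eta\,\alpha)\le\Lambda\alpha',$$
which closes the induction.

**Escape.** By (15) and (17), there is a round $k_*\le\tau_1/\eta$ with $\alpha\in[\vartheta,2\vartheta]$. At that round, (18) gives
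$$|Z_-|\le|Z_-^0|+o(\sqrt\eta)\sum_{j<k_*}\alpha^j=o(\vartheta).$$
Therefore $\eta^{-1/2}V$ and $\tilde U\Omega$ both equal $Z_+/2+o(\vartheta)$. Since $Q\langle G\rangle=-(V'-V)/\eta$, we obtain
$$V\cdot\langle G\rangle\le-c\sqrt\eta\,\vartheta^2\le-c\eta^{3/4}.$$

At the same round, $\|\Theta\|_\infty\le C\eta+D\le C\sqrt\eta$, and the penalty in $\Phi$ is $O(\eta)$ by (7). Since $f_t(0,\pi)=L_t(0)$ for every $\pi$, Taylor's formula gives
$$\Phi=f^\circ+\langle G\cdot\Theta\rangle+O(\eta).$$
The contribution of $X$ to $\langle G\cdot\Theta\rangle$ is $O(\eta)$. So is that of $z$, because $\langle\sum_mG_{tm}\rangle=\langle g\rangle+O(\sqrt\eta)$ and $\langle g\rangle=0$. Thus, for small $\eta$,
$$\Phi^{k_*}\le f^\circ-c\eta^{3/4}+C\eta<f^\circ-C_1\eta .$$
By Lemma B.2 the components separate. The constant $r_0$ does not depend on $\varepsilon$, and $\varepsilon$ was arbitrary. ∎
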